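# On the VC-Dimension of a Spiking Neuron: Weights versus Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spiking neuron with $n$ inputs and rectangular pulses is known to have VC-dimension $\Theta(n\log n)$. The logarithmic factor by which it exceeds a threshold gate has been attributed to its programmable delays. We show that the weights produce this factor on their own, and we compare the contributions of the two kinds of parameters.

For binary inputs and $k\le\sqrt n$ delay values, the VC-dimension is $\frac12 n\log k$ with programmable weights, $n\log k$ with programmable delays, and $\frac32 n\log k$ with both, up to $O(n\log\log k)$. Here the parameters that are not programmable are fixed in the most favourable way. We also determine the leading terms for unrestricted integer delays, with binary inputs or with integer firing times.

In continuous time, with all parameters programmable, earlier arguments place the coefficient of $n\log n$ between 1 and 3. We show that it lies between $5/4$ and $3/2$ for binary inputs, and between $13/6$ and $5/2$ for analog inputs. Both lower bounds exceed the exact values for discrete time.

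## 1 Introduction and Definitions

Each connection of a spiking neuron has two adjustable quantities, a weight and a delay. In (Maass and Schmitt, 1999) it was proved that $n$ programmable delays give a single neuron VC-dimension $\Theta(n\log n)$, whereas a threshold gate with $n$ weights has VC-dimension $n+1$. The authors concluded that delays contribute more than weights to the diversity of the functions that the neuron computes.

That comparison sets the delays of one model against the weights of another. In this article we compare both kinds of parameters within the spiking neuron itself. The delays do come out ahead, but only by a constant factor.

### 1.1 The Model and the Coding of Inputs

We use the model of (Maass and Schmitt, 1999). Input $i$ has a weight $w_i\in\mathbb R$ and a delay $d_i\ge0$. If it fires at time $s_i$, it adds $w_i$ to the *potential* during the interval $[s_i+d_i,\,s_i+d_i+1)$. The neuron *fires*, and outputs 1, if the potential is at least the threshold $\theta$ at some time. Otherwise it outputs 0.

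Input vectors are called *examples*. In *binary coding* an example activates some of the inputs. These fire at time 0, and the others remain silent. In *analog coding* an example is a vector $s\in\mathbb R^n$ of firing times, and *integer coding* is the case $s\in\mathbb Z^n$. We speak of *discrete time* if the delays are integers and the coding is binary or integer.

A set of examples is *shattered* by a class of functions if the class realizes every labelling of the set by 0 and 1. The *VC-dimension* is the largest size of a shattered set. Logarithms are to base 2, $[q]=\{1,\dots,q\}$, and $|v|$ is the Euclidean norm of a vector $v$.

### 1.2 Weights and Delays as Programmable Parameters

Given a coding and a range of admissible delays, we consider three quantities.

- $W$ is the VC-dimension with programmable weights and threshold, maximized over the fixed delays.
- $D$ is the VC-dimension with programmable delays, maximized over the fixed weights and threshold.
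- $B$ is the VC-dimension when all parameters are programmable.

For real delays, $B$ is the VC-dimension of the class $\mathcal S_n^{\rm bb}$ (binary coding) or $\mathcal S_n^{\rm ab}$ (analog coding) of Maass and Schmitt. Their proofs yield $(1-o(1))\,n\log n\le B\le(3+o(1))\,n\log n$ when the parameters are optimized, and we know of no better bounds. For $k$ delay values they state the lower bound $\Omega(n\log k)$. Their construction already gives the correct leading term of $D$ for binary coding, which we include for comparison.

We are not aware of an earlier proof of a superlinear lower bound for $W$. For the tempotron, a spiking neuron that learns only its weights, arguments from statistical mechanics predict a capacity per weight for random examples that grows doubly logarithmically with their duration (Rubin *et al.*, 2010).

Two other results are closely related, because a neuron with binary inputs and integer delays is an OR of threshold gates on disjoint sets of variables. Nonoverlapping threshold networks have VC-dimension $\Omega(n\log n)$ if the wiring may vary (Schmitt, 1999), which corresponds to programming the delays. Unions of $k$ half-spaces in $\mathbb R^d$, $d\ge4$, have VC-dimension $\Omega(dk\log k)$ (Csikós *et al.*, 2018); see also (Eisenstat and Angluin, 2007). The construction for half-spaces needs coordinates of widely differing magnitudes, whereas a rectangular pulse multiplies its weight only by 0 or 1. We overcome this obstacle by letting the weights form a word of a linear code.

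### 1.3 Results

The following table gives the coefficient of $n\log n$. An interval consists of a lower and an upper bound, each valid up to $o(1)$.

| Coding | Delays | $W$ | $D$ | $B$ |
|---|---|---|---|---|
| binary | integer | $1/4$ | $1$ | $1$ |
| integer | integer | $1/4$ | $2$ | $2$ |
| binary | real | $[1/4,\ 1/2]$ | $1$ | $[5/4,\ 3/2]$ |
| analog | real | $[1/3,\ 1/2]$ | $2$ | $[13/6,\ 5/2]$ |

For binary coding and delays from $\{0,\dots,k-1\}$, where $4\le k\le n$, we obtain
$$B=n\log k+\tfrac n2\log\min(k,n/k)\pm O(n\log\log k).$$
Thus the gain from programming the weights in addition to the delays peaks at $k=\sqrt n$.

Section 2 contains the lower bounds for discrete time, and Section 3 those for continuous time. Section 3 also treats exponentially decaying pulses, for which the coefficient of $W$ under analog coding turns out to be exactly $1/2$. The upper bounds are proved in Section 4. Section 5 states what remains open.

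## 2 Lower Bounds for Discrete Time

**Theorem 2.1** *Let $4\le k\le n$. For binary coding and delays from $\{0,\dots,k-1\}$ we have, up to an additive term $O(n\log\log k)$,*
$$W\ge\tfrac n2\log\min(k,\sqrt n),\qquad D\ge n\log k,\qquad B\ge n\log k+\tfrac n2\log\min(k,n/k).$$
*Positive weights suffice.*

The proof uses two lemmas, which are needed again in Section 3.

### 2.1 Tables and Dials

The first lemma converts a permutation into nearly as many freely selectable bits as counting allows. Its proof is the usual argument for random concentrators (Pinsker, 1973).

**Lemma 2.2** *For large $q$ let $q'=\lfloor q-q/\log q\rfloor$ and $g=\lfloor\log(q/(4\log^2q))\rfloor$. There is a table $T_q:[q']\times[q]\to\{0,1\}^g$ such that for all words $y_1,\dots,y_{q'}\in\{0,1\}^g$ some permutation $\pi$ of $[q]$ satisfies $T_q(j,\pi(j))=y_j$ for all $j\in[q']$.*

**Proof.** Choose the entries independently and uniformly. If the property fails, Hall's theorem provides $a\ge1$ rows, a word for each of them, and a set of $a$ columns outside which none of these rows contains its word. There are at most $q^{3a}$ such choices. Since $a\le q'$, each has probability at most
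$$(1-2^{-g})^{a(q-a)}\le e^{-4a\log q}\le q^{-4a}.$$
The failure probability is therefore at most $\sum_{a\ge1}q^{-a}<1$. □

We say that a family of examples indexed by $(j,\beta)\in[q']\times[g]$ *reads* $\pi$ if the output on example $(j,\beta)$ is the bit $T_q(j,\pi(j))_\beta$. Such a family has $q\log q-O(q\log\log q)$ members. Suppose the parameters of a neuron encode several permutations that can be chosen independently, and each is read by a fixed family. Then the members of all these families are distinct and form a shattered set.

The second lemma lets two weights select one of many alternatives. Call a vector in $[M]^2$ *primitive* if its entries are coprime. There are at least $M^2(1-\sum_{p\text{ prime}}p^{-2})\ge M^2/2$ such vectors. We write $\eta(X)=\sum_{\tau\in X}\eta_\tau$.

**Lemma 2.3** *Let $\lambda,M\ge2$ and $b\ge12\lambda^3M^2$ be integers. There are a set $U$ with $|U|\ge\frac b2(1-2/\lambda)$, nonempty sets $X(u,v)\subseteq[b]$, and integers $c(v)\in[0,b^3]$, for $u\in U$ and primitive $v\in[M]^2$, with the following properties.*

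*a) If $v\le v'$ in both coordinates, then $X(u,v)\subseteq X(u,v')$.*

*b) For every choice of primitive vectors $(v_u)_{u\in U}$ there is $\eta\in\mathbb R^b$ with $\|\eta\|_1\le b^3$ such that*
$$\eta(X(u,v))\ge c(v)+1\ \text{ if } v=v_u,\qquad \eta(X(u,v))\le c(v)-1\ \text{ otherwise.}$$

We call the elements of $U$ *dials*, and say that $\eta$ *sets* dial $u$ to $v_u$. The proof uses a real-valued version of the codes with many disjoint recovery sets studied in (Fazeli *et al.*, 2015).

**Proof.** Choose a prime $p\in[\lambda M,2\lambda M]$. An *array* has one coordinate for each point of $\mathbb F_p^2$ and one for each line with slope in $\{0,\dots,M-1\}$. Given reals $y_u$ for the points $u$, assign $-y_u$ to point $u$ and $\sum_{u\in\ell}y_u$ to line $\ell$.

For a line $\ell$ through $u$, the coordinate of $\ell$ and those of the other points on $\ell$ add up to $y_u$. Two lines through $u$ have no other common point. Hence there are $M$ disjoint sets $Y_{u,1},\dots,Y_{u,M}$ of coordinates, each with sum $y_u$. A second array provides disjoint sets $Z_{u,1},\dots,Z_{u,M}$ with sum $z_u$. For $v=(a_1,a_2)$ put
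$$X(u,v)=Y_{u,1}\cup\dots\cup Y_{u,a_1}\cup Z_{u,1}\cup\dots\cup Z_{u,a_2}.$$
This set has sum $a_1y_u+a_2z_u$, and a) holds.

A pair of arrays yields $p^2$ dials and occupies at most $2p^2(1+1/\lambda)\le12\lambda^2M^2\le b/\lambda$ coordinates. Pack as many pairs as possible into $[b]$, and let $\eta$ vanish on the remainder. This gives at least $\frac b2\cdot\frac{1-1/\lambda}{1+1/\lambda}\ge\frac b2(1-2/\lambda)$ dials.

For b) take $(y_u,z_u)=18M^3v_u/|v_u|$. Then $\eta(X(u,v))=18M^3|v|\cos\alpha$, where $\alpha$ is the angle between $v$ and $v_u$. If $v\ne v_u$, their determinant is a nonzero integer, so $\sin\alpha\ge1/(|v||v_u|)$. Consequently
$$|v|\cos\alpha\le|v|-\frac1{2|v||v_u|^2}\le|v|-\frac1{6M^3}.$$
Thus $c(v)=\lfloor18M^3|v|\rfloor-1$ separates the two cases as required. Finally, $c(v)\le b^2$ and $|\eta_\tau|\le18M^3p\le b^2$. □

### 2.2 Binary Coding

**Proof of Theorem 2.1.** We describe a neuron, give one family of examples for its delays and one for its weights, and then choose the sizes. Marking time slots by auxiliary inputs is an idea of (Maass and Schmitt, 1999).

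*The neuron.* Let $k$ be large and $\log^4k\le b\le2k$. There are $kb$ *data inputs* $(\tau,i)$, where $\tau\in[b]$ is the *type* and $i\in[k]$. Put $H=4b^3$. Each type has an integer base weight $H_\tau\ge H$, and $\theta=H+\sum_\tau H_\tau$. For the present theorem all $H_\tau$ equal $H$.

We call the $k$ delay values *slots* and number them by $[k]$. Each slot has a *register*: a set of inputs with that delay, whose weights are the powers of two below $\theta$. By activating a subset of them, an example can *load* any integer from $[0,\theta)$ into the slot.

For each type choose a permutation $\pi_\tau$ of $[k]$, and put input $(\tau,i)$ into slot $\pi_\tau(i)$. Every slot then contains one input of each type. The input of type $\tau$ in slot $\sigma$ gets weight $H_\tau+\eta^\sigma_\tau$, where $\|\eta^\sigma\|_1\le b^3$. Each data weight is at least $3H/4$, and the data weights of a slot sum to less than $\theta$.

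*Examples for the delays.* Example $(\tau,i,\beta)$ activates the single data input $(\tau,i)$ and loads $\theta-H/2$ into every slot $\sigma$ with $T_k(i,\sigma)_\beta=1$. The neuron fires exactly if that input lies in a loaded slot. Hence these examples read all the $\pi_\tau$, whatever the vectors $\eta^\sigma$ are. Their number is
$$kb\,(\log k-O(\log\log k)).\tag{1}$$

*Examples for the weights.* Put
$$\lambda=\lceil\log k\rceil,\qquad q=\lfloor\min(k,b)/(96\lambda^3)\rfloor,\qquad M=\lceil\sqrt{2q}\,\rceil.$$
Since $M^2\le8q$, Lemma 2.3 applies to the set of types. Fix distinct primitive vectors $v_1,\dots,v_q$, and form $\lfloor k/q\rfloor$ disjoint *banks* of $q$ slots.

For each bank and each dial $u$ choose a permutation $\pi$ of $[q]$, and set dial $u$ to $v_j$ in the $\pi(j)$-th slot of the bank. This defines the vectors $\eta^\sigma$. Outside the banks let $\eta^\sigma=0$.

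For a given bank and dial, example $(j,\beta)$ activates all data inputs whose type lies in $X=X(u,v_j)$. Whenever $T_q(j,i)_\beta=1$, it loads
$$\theta-\sum_{\tau\in X}H_\tau-c(v_j)$$
into the $i$-th slot of the bank. A loaded slot $\sigma$ has potential $\theta+\eta^\sigma(X)-c(v_j)$. This reaches $\theta$ exactly if dial $u$ of that slot is set to $v_j$. Hence these examples read $\pi$, whatever the $\pi_\tau$ are. Over all banks and dials their number is at least
$$\tfrac12kb\,(\log\min(k,b)-O(\log\log k)).\tag{2}$$

The first family is shattered with fixed weights, and the second with fixed delays. Their union is shattered when both are programmable.

*The sizes.* For bounded $k$ there is nothing to prove. Suppose $k\log^5k\le n\le2k^2$. A register has $O(\log k)$ inputs, so we can take $b=n/k-O(\log k)$. Then (1) and (2) give the bounds for $D$ and $B$. They also give the bound for $W$ if $k\le\sqrt n$.

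If $n>2k^2$, split the inputs into parts with sizes in $[k^2,2k^2]$. Apply the construction to each part, scaled to threshold 1, and pad its examples with zeros. The union of these sets is shattered. If $n<k\log^5k$, use only $\lfloor n/\log^5n\rfloor$ slots, which loses $O(n\log\log k)$. For $W$ with $k>\sqrt n$, use only $\lfloor\sqrt n\rfloor$ slots. □

### 2.3 Integer Coding

**Theorem 2.4** *For integer coding and integer delays, $W\ge\frac14n\log n-O(n\log\log n)$ and $D\ge2n\log n-O(n\log\log n)$.*

**Proof.** If every weight is below the threshold, an input can be made irrelevant by letting it fire at a time far from all others. So the first bound follows from the preceding construction.

For the second, let all weights be 1 and $\theta=3/2$. Put $h=\lfloor\log(n/\log n)\rfloor$. There are $q=n-2^h$ data inputs and $2^h$ *markers*. Marker $z\in\{0,\dots,2^h-1\}$ has delay $zq$. Choose a permutation $\pi$ of $[q]$ and arbitrary $h$-bit numbers $z_1,\dots,z_q$. Give data input $\pi(j)$ the delay $z_jq+j$.

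In the examples for row $j\in[q']$, selected data inputs fire at time 0 and selected markers at time $j$. All other inputs are made irrelevant. Comparing arrival times modulo $q$ shows that the neuron fires exactly if data input $\pi(j)$ and marker $z_j$ are both selected.

To obtain the bit $T_q(j,\pi(j))_\beta$, select all markers and the data inputs $i$ with $T_q(j,i)_\beta=1$. To obtain a bit of $z_j$, select all data inputs and the markers in which that bit is 1. These $q'(g+h)=2n\log n-O(n\log\log n)$ examples are shattered. □

## 3 Lower Bounds for Continuous Time

### 3.1 Binary Coding

**Theorem 3.1** *The class $\mathcal S_n^{\rm bb}$ has VC-dimension at least $(\frac54-o(1))\,n\log n$.*

With about $\sqrt n$ slots, the construction of Section 2.2 gives the coefficient $3/4$. We gain another $1/2$ from the order of arrival within the slots. The difficulty is that earlier pulses are still present when a later one is to be observed, and only $o(n)$ inputs are available for cancelling them. We therefore need a table that involves few distinct Boolean functions of the column.

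**Lemma 3.2** *For $r\in[q']^t$ and $j\in[q]^t$ let $T^t(r,j)$ be the concatenation of $T_q(r_1,j_1),\dots,T_q(r_t,j_t)$. For any words $y_r\in\{0,1\}^{tg}$ there is an injection $\iota:[q']^t\to[q]^t$ with $T^t(r,\iota(r))=y_r$ for all $r$. The set $\mathcal F$ of functions $j\mapsto T^t(r,j)_\beta$ has at most $tq'g$ elements.*

**Proof.** Give row $r$ the initial address $r$, and change one coordinate of the addresses at a time. In round $l$, group the rows whose addresses agree outside coordinate $l$. Within a group the values $r_l$ are distinct. By Lemma 2.2 they can be replaced by distinct values $j_l$ such that $T_q(r_l,j_l)$ is the $l$-th block of $y_r$. The addresses remain distinct, and the final ones define $\iota$.

A function in $\mathcal F$ is specified by $l$, $r_l$, and one of $g$ bit positions. □

**Proof of Theorem 3.1.** Fix $t$ and let $q$ be large, so that $|\mathcal F|\le q^2$. We extend the neuron of Section 2.2 with $k=b=q^{t+4}$. The types are the triples
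$$\tau=(\varphi,\kappa,j)\in[q^3]\times[q]\times[q]^t,$$
and their base weights are $H_\tau=4^\varphi H$.

Slot $\sigma$ now begins at time $2\sigma$, and we give delays relative to this time. Order the rows $r\in[q']^t$. Choose times $x(r,\varphi)\in[0,1/2]$, for $1\le\varphi\le q^3+1$, that increase strictly in the lexicographic order of $(r,\varphi)$.

For each $(\sigma,\varphi,\kappa)$ choose an injection $\iota_{\sigma,\varphi,\kappa}:[q']^t\to[q]^t$. In slot $\sigma$, the input of type $(\varphi,\kappa,\iota_{\sigma,\varphi,\kappa}(r))$ gets delay $x(r,\varphi)$. The remaining data inputs and the register get delay $3/4$. Each slot also receives two new kinds of inputs.

- For each $(r,\varphi)$ with $\varphi\le q^3$ there is a *gate*. It consists of an input with weight $\theta-4^\varphi H/2$ and delay $x(r,\varphi)$, and an input with the opposite weight and delay $x(r,\varphi+1)$.
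- For each $(r,\kappa,f)$ with $f\in\mathcal F$ there is a *reset input*. It has delay $x(r,q^3+1)$ and weight $-\sum_\varphi4^\varphi Hf(\iota_{\sigma,\varphi,\kappa}(r))$.

The examples of Section 2.2 leave the new inputs inactive. All their pulses are positive, those of one slot are all present at relative time $3/4$, and different slots do not overlap. Their outputs are therefore unchanged.

We add examples $(\sigma,\varphi,\kappa,r,\beta)$. With $f=T^t(r,\cdot)_\beta$, such an example activates

- all data inputs of the types $(\varphi',\kappa,j)$ with $f(j)=1$, for all $\varphi'$;
- the reset inputs $(r',\kappa,f)$ of slot $\sigma$, for all $r'$;
- the gate $(r,\varphi)$ of slot $\sigma$.

The net contribution of the gate is positive only during $[x(r,\varphi),x(r,\varphi+1))$ in slot $\sigma$. At all other times the potential is below $\theta$. During this interval the base weights from earlier rows have been cancelled by the reset inputs, so the potential is
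$$\theta-\tfrac12 4^\varphi H+\sum_{\varphi'\le\varphi}4^{\varphi'}Hf(\iota_{\sigma,\varphi',\kappa}(r))+\xi,\qquad|\xi|\le b^3=H/4.$$
The terms with $\varphi'<\varphi$ and $\xi$ together have absolute value below $4^\varphi H/3$. Hence the output is
$$f(\iota_{\sigma,\varphi,\kappa}(r))=T^t(r,\iota_{\sigma,\varphi,\kappa}(r))_\beta.$$
It does not depend on the permutations of Section 2.2. By Lemma 3.2 the old and new examples together are shattered.

The register, gates and reset inputs of a slot comprise $O(q^{t+3})$ inputs. For the largest $q$ that fits into $n$ inputs we therefore have $b^2=(1-o(1))n$. By (1) and (2) there are $(\frac34-o(1))\,n\log n$ old examples. The number of new ones is
$$k\,q^4(q')^t\,tg=\Big(\frac t{2t+8}-o(1)\Big)n\log n.$$
Since $t$ is arbitrary, the theorem follows. □

### 3.2 Analog Coding

**Theorem 3.3** *Consider analog coding with firing times restricted to $[0,1]$.*

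*a) With all delays fixed to 0, the VC-dimension is at least $(\frac13-o(1))\,n\log n$.*

*b) With programmable weights and delays, it is at least $(\frac{13}6-o(1))\,n\log n$.*

**Proof.** Let $\theta=1$ and let $N$ be large. Two inputs with delay 0 and very large negative weight always fire at times $1/2$ and $1$. All others fire in $[0,1/2]$ and have delays below $1/2$. The neuron can then fire only before time $1/2$. Until that time the potential is the sum of the weights of all pulses that have arrived. Inputs not mentioned in an example fire at time $1/2$ and have no effect.

A *signed register with unit $\omega$* consists of inputs with delay 0 and weights $\pm2^r\omega$, $0\le r\le3\log N$. At one moment of its choice, an example can use it to add any integer multiple of $\omega$ of absolute value at most $N^3\omega$.

**a)** The idea is to test a dial against many vectors in one example, by letting the set $X(u,v)$ grow over time. Put
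$$k=\lfloor N^{1/3}/\log^2N\rfloor,\quad b=\lfloor N/k\rfloor,\quad h=\lfloor\log k\rfloor,\quad Z=N^4.$$
Let $p_1<\dots<p_k$ be the first $k$ primes above $k$. Lemma 2.3 applies with $M=p_k=O(k\log k)$ and $\lambda=\lceil\log N\rceil$. The vectors $(a,p_j)$ with $a\in[2^h]$ are primitive.

There are $k$ blocks of $b$ data inputs. Input $\tau$ of block $\sigma$ has weight $-H+Z^\sigma\eta_\tau^\sigma$, where $H\ge Z^{k+1}$ is arbitrary. All these weights are negative. For each dial $u$ choose a permutation $\pi$ of $[k]$ and numbers $a_1,\dots,a_k\in[2^h]$. Set dial $u$ of block $\pi(j)$ to $(a_j,p_j)$.

Example $(u,j,\beta)$ runs through the *steps* $(\sigma,a)\in[k]\times[2^h]$ in lexicographic order, all before time $1/2$. A step is *enabled* if bit $\beta$ is 1 in the word formed by $T_k(j,\sigma)$ followed by the $h$ bits of $a-1$.

In step $(\sigma,a)$, put $v=(a,p_j)$. First, those inputs of block $\sigma$ fire that belong to $X(u,v)$ and have not fired yet. By Lemma 2.3a), exactly the inputs in $X(u,v)$ have then fired in this block. Slightly later, two signed registers belonging to the step fire together. They have units $H$ and $Z^\sigma$, and they bring the total contribution of the block and its registers to $Z^\sigma E$, where
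$$E=\eta^\sigma(X(u,v))-c(v)-\begin{cases}0&\text{if the step is enabled,}\\2b^3&\text{otherwise.}\end{cases}$$
The amounts they add do not depend on $\eta^\sigma$.

We have $1\le|E|\le4b^3\le N^3$. So the earlier blocks contribute at most $2Z^\sigma/N$ in absolute value, and the potential after the step reaches $\theta$ exactly if $E\ge1$. This holds exactly if the step is enabled and $(\sigma,a)=(\pi(j),a_j)$. Between register firings the potential only decreases.

The output is thus bit $\beta$ of the word formed by $T_k(j,\pi(j))$ and $a_j-1$. Hence the examples are shattered, and their number is
$$(1-o(1))\cdot\tfrac b2\cdot k\cdot2\log k=(\tfrac13-o(1))\,N\log N.$$
The registers need $O(k^2\log N)=o(N)$ inputs, which proves a). The argument remains valid if the data inputs have arbitrary sufficiently small delays.

**b)** We keep this neuron and its examples. From its data inputs, which we now call *inhibitory*, we form $L=\lceil\log^2N\rceil$ disjoint classes of size $q=\lfloor kb/L\rfloor$. To each class we add $q$ new *excitatory* inputs. We shall store four permutations of $[q]$ in each class.

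Put $\omega_\rho=Z^{k+1+\rho}$ and $H=\omega_{q+1}$. The absolute deviations of all inhibitory weights from $-H$ sum to at most $\omega_0$.

Time is now measured from the origin $1/4$, in a unit so small that a) is unaffected and all events below occur in $(0,1/2)$. For $\rho,j\in[q]$, let *cell* $(\rho,j)$ be the half-open interval of length $4q$ centred at $4q(\rho(q+1)+j)$. The cells are disjoint. Those with the same $\rho$ form *region* $\rho$.

For each class choose permutations $\pi_1,\dots,\pi_4$ of $[q]$. The excitatory input $\pi_4(l)$ is given *level* $l$. *Pair* $j$ consists of the excitatory input $\pi_1(j)$ and the inhibitory input $\pi_2(j)$, and it is placed in cell $(\pi_3(j),j)$. Let $x_j$ be the centre of this cell and $l_j$ the level of the excitatory input of the pair. The parameters are as follows.

- The inhibitory input keeps its weight and gets delay $x_j$.
- The excitatory input gets delay $x_j+l_j-\frac12$ and weight $H+l_j\omega_{\pi_3(j)}$.

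Each new example concerns one class. The inputs of this class fire at the origin, unless we say that they are advanced or postponed. In all cases both pulses of a pair arrive within its cell. The pair has a *peak* if the excitatory pulse arrives first. It then contributes about $H$ until the inhibitory pulse arrives. At all other times a pair contributes about 0 or about $-H$. The errors in these approximations total less than $H/10$.

*Reading $\pi_1,\pi_2,\pi_3$.* In example $(j,\beta)$ an auxiliary input first lowers the potential by $3H/2$. Each region $\rho$ has two auxiliary inputs with weights $\pm H$. If the region is *enabled*, they raise the potential by $H$ during cell $(\rho,j)$. The neuron then fires exactly if pair $j$ has a peak and lies in an enabled region.

- To read $\pi_1$, enable all regions and advance by $q$ the excitatory inputs $i$ with $T_q(j,i)_\beta=1$.
- To read $\pi_2$, enable all regions and postpone by $q$ the inhibitory inputs $i$ with $T_q(j,i)_\beta=1$.
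- To read $\pi_3$, advance all excitatory inputs by $q$ and enable the regions $\rho$ with $T_q(j,\rho)_\beta=1$.

*Reading $\pi_4$.* In example $(l,\beta)$ an auxiliary input first lowers the potential by $H$. At the start of each region $\rho$, a signed register with unit $\omega_\rho/2$ adds $-(l-\frac12)\omega_\rho$. The excitatory inputs $i$ with $T_q(l,i)_\beta=1$ are advanced by $l$.

The neuron can fire only during a peak. Pair $j$ has a peak exactly if its excitatory input is advanced and $l_j\le l$. Each region contains just one pair of the class, so during this peak the potential is
$$(l_j-l+\tfrac12)\,\omega_\rho+\xi,\qquad\rho=\pi_3(j),\quad|\xi|\le3q\,\omega_{\rho-1}\le\omega_\rho/4.$$
It reaches $\theta$ exactly if $l_j\ge l$. Thus the delay tests one inequality and the weight tests the other. The neuron fires exactly if the input of level $l$ is advanced, that is, if $T_q(l,\pi_4(l))_\beta=1$.

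All permutations can be chosen independently of each other and of the dials. The auxiliary inputs have delay 0 and are shared by all classes. There are $O(q\log N)=o(N)$ of them. With $n=(2+o(1))N$ inputs we have shattered $(4+\frac13-o(1))\,N\log N$ examples, which proves b). □

### 3.3 Exponentially Decaying Pulses

In a leaky integrate-and-fire neuron with instantaneous synapses, input $i$ contributes $w_ie^{-(t-s_i-d_i)}$ for $t\ge s_i+d_i$, and 0 before. Firing times now supply real coefficients, so Lemma 2.3 is not needed.

**Theorem 3.4** *With these pulses, analog coding, and all delays fixed to 0, the VC-dimension is at least $\frac12n\log n-O(n\log\log n)$.*

**Proof.** Let $q=\lfloor n/\log^2n\rfloor$ and $\theta=3q^2-\frac12$. There are $q$ stages. Each has $P$ pairs of data inputs and a register made of the powers of two below $3q^2$. We can take $2Pq=n-O(n/\log n)$. For each $u\in[P]$ choose a permutation $\pi_u$ of $[q]$, and give pair $u$ of stage $\pi_u(i)$ the weights $2iq$ and $-i^2$.

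Example $(u,j,\beta)$ uses the stages $\sigma$ with $T_q(j,\sigma)_\beta=1$. In each of them the first input of pair $u$ fires. A time $\ln(q/j)$ later the second input fires, together with the register loaded with $3q^2-j^2$. In stage $\pi_u(i)$ this produces the potential
$$2ij-i^2+3q^2-j^2=3q^2-(i-j)^2.$$
The used stages and the individual unused inputs are placed so far apart in time that their mutual influence is below $1/4$. No weight exceeds $\theta-\frac12$. Hence the neuron fires exactly if stage $\pi_u(j)$ is used, and the examples read all the $\pi_u$. □

## 4 Upper Bounds

**Theorem 4.1** *Let $4\le k\le n$. The following bounds hold up to an additive term $O(n\log\log k)$ in a), and $O(n\log\log n)$ in b)–e).*

*a) For binary coding and real delays taking at most $k$ distinct values, $W\le\frac12n\log k$, $D\le n\log k$, and $B\le\frac32n\log k$.*

*b) For analog coding and real delays, $W\le\frac12n\log n$, $D\le2n\log n$, and $B\le\frac52n\log n$. The bound for $W$ also holds for the pulses of Section 3.3.*

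*c) In discrete time, $W\le\frac14n\log n$.*

*d) For binary coding and integer delays taking at most $k$ distinct values, $B\le\frac12n\log(nk)$.*

*e) For integer coding and integer delays, $B\le2n\log n$.*

For $k=n$ the number of values is no restriction. Together with Sections 2 and 3, the theorem therefore gives all entries of the table in Section 1.3. It also gives the following statement.

**Corollary 4.2** *All three bounds of Theorem 2.1 are tight up to $O(n\log\log k)$. For $k\le\sqrt n$ they remain tight if the $k$ delay values may be arbitrary reals.*

### 4.1 Counting Weight Vectors

For fixed delays, the weight vectors for which an example does not cause firing form a convex polyhedron. We count patterns of membership in these polyhedra instead of cells in the arrangement of all their bounding hyperplanes. In fixed dimension, the saving obtained in this way is known from (Aronov *et al.*, 1995).

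**Lemma 4.3** *Let $A_1,\dots,A_m$ be finite sets of nonzero vectors in $\mathbb R^n$, with $m\ge n$. Let $w\in\mathbb R^n$ label the index $s$ by 1 if $a\cdot w\ge1$ for some $a\in A_s$, and by 0 otherwise. The number of labellings is at most $(2em/n)^nV$. Here $V$ is the number of vertices of some simple $n$-polytope whose facet normals are taken from at most $n$ of the sets $A_s$ and from the signed unit vectors.*

**Proof.** Choose a witness $w$ for each labelling. After multiplying the witnesses by a factor slightly above 1, none satisfies an equation $a\cdot w=1$. Enclose them and the origin in the interior of a box. Perturb all right-hand sides, including those of the box, so that the witnesses keep their labels and no $n+1$ of the hyperplanes have a common point. Let $P_s$ be the polyhedron defined by the perturbed inequalities $a\cdot w\le c_{s,a}$, $a\in A_s$.

Fix a labelling. Consider the points of the box that lie in $P_s$ for every label 0, and outside the interior of $P_s$ for every label 1. They form a nonempty compact set. Let $x$ be a point of this set with maximal norm, and put
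$$J=\{s:x\in\partial P_s\},\qquad Q_J=\text{box}\cap\bigcap_{s\in J}P_s.$$
By general position, $|J|\le n$ and $Q_J$ is simple.

The point $x$ is a vertex of $Q_J$. Otherwise it would be the midpoint of a short segment along which all constraints of $Q_J$ that are tight at $x$ remain tight. This segment would lie in the compact set, contradicting maximality.

For $s\notin J$ the label is determined by $x$. So the labelling is determined by $J$, the labels on $J$, and a vertex of $Q_J$. There are at most $(2em/n)^n$ choices for the first two. □

The next lemma bounds the number of vertices in two ways. Part a) is a weighted form of the argument in (Seidel, 1995) for the upper bound theorem. Part b) adapts the volume argument for facets of 0/1-polytopes, which is due to Bárány; see (Ziegler, 2000).

**Lemma 4.4** *Let $Q$ be a simple $n$-polytope with $F$ facets $f$ and vertices $v$.*

*a) For any numbers $p_f\ge0$,*
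$$\sum_v\prod_{f\ni v}\sqrt{p_f}\le\exp\Big(\sum_fp_f\Big).$$

*b) If the facets have integer outer normals $a_f$ and $\Lambda$ is a positive diagonal matrix, then for an absolute constant $C$,*
$$\sum_v\frac{\det\Lambda}{\prod_{f\ni v}|\Lambda a_f|}\le(C\ln F)^{n/2}.$$

**Proof.** a) Fix a linear function that takes distinct values on the vertices. For each facet $f\ni v$, exactly one edge at $v$ leaves $f$. Put $f$ into $I^+(v)$ if this edge ascends, and into $I^-(v)$ otherwise.

In the intersection of $Q$ with the facets of $I^+(v)$, all edges at $v$ descend. So $v$ is the highest vertex of this face, and $I^+$ is injective. Likewise $I^-$ is injective. For either sign,
$$\sum_v\prod_{f\in I^\pm(v)}p_f\le\prod_f(1+p_f)\le\exp\Big(\sum_fp_f\Big).$$
The Cauchy–Schwarz inequality gives the claim.

b) Put $u_f=\Lambda a_f/|\Lambda a_f|$. To each vertex $v$ associate the simplex spanned by 0 and the $u_f$ with $f\ni v$. These simplices lie in the images under $\Lambda$ of the normal cones, so their interiors are disjoint. The determinant of the $a_f$ at $v$ is a nonzero integer. Hence the simplex has volume at least $\det\Lambda/(n!\prod_{f\ni v}|\Lambda a_f|)$.

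Since $Q$ is bounded, the convex hull of the $u_f$ contains 0 and hence all the simplices. The convex hull of $F$ points in the unit ball of $\mathbb R^n$ has volume at most $(C\ln F)^{n/2}/n^n$ (Bárány and Füredi, 1988; Carl and Pajor, 1988). Now use $n!\le n^n$. □

### 4.2 Proof of Theorem 4.1

Let $S$ be a shattered set of size $m$. We may assume that $n$ is large and $n\le m\le3n\log n$, since subsets of shattered sets are shattered. A threshold $\theta\le0$ gives only the constant function 1. In all other cases we scale to $\theta=1$.

For a delay vector and $s\in S$, let $A_s$ contain, for each time $t$, the characteristic vector of the pulses present at $t$, unless it is zero. The neuron fires on $s$ exactly if $a\cdot w\ge1$ for some $a\in A_s$. Call $(A_s)_{s\in S}$ the *timing pattern*. With fixed weights, each pattern gives one labelling. With programmable weights, it gives at most $(2em/n)^nV$ labellings by Lemma 4.3.

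If $|A_s|\le K$ for all $s$, the polytope has at most $n(K+2)$ facets. Lemma 4.4a) with $p_f=1/(K+2)$ yields
$$V\le e^n(K+2)^{n/2}.\tag{3}$$

**a)** The pattern is determined by the assignment of the inputs to $k$ ordered delay values, and by the way the $k$ starting times and $k$ ending times interleave, including ties. Thus there are at most $k^n2^{O(k)}$ patterns. Also $|A_s|\le2k$. For $B$, (3) gives
$$\frac mn\le\frac32\log k+\log\frac mn+O(1),$$
and hence $m\le\frac32n\log k+O(n\log\log k)$. For $W$ there is a single pattern, which replaces $3/2$ by $1/2$. For $D$ only the patterns are counted.

In the remaining parts we write $x\lesssim y$ for $x\le2^{O(n\log\log n)}y$. Then $(2em/n)^n\lesssim1$. Since $F=O(n^2)$, also $(C\ln F)^{n/2}\lesssim1$.

**b)** The pattern is determined by the signs of the $3mn^2$ affine functions
$$s_i+d_i-s_j-d_j+y,\qquad s\in S,\quad i,j\in[n],\quad y\in\{-1,0,1\}.$$
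On an affine space of dimension $r\ge1$, any $h\ge r$ affine functions have at most $\sum_{i\le r}2^i\binom hi\le(2eh/r)^r$ sign vectors, with zero counted as a sign (Edelsbrunner, 1987). So the delay vectors in an affine space of dimension $r\le n$ produce at most
$$(mn)^r\,2^{O(n)}\lesssim n^{2r}\tag{4}$$
patterns. Take $r=n$, and use (3) with $K=2n$. This gives the three bounds.

For exponential pulses and fixed delays, a positive threshold is reached only if it is reached at one of the $n$ arrival times. At each of these the potential is linear in $w$. Lemma 4.3 and (3) apply with $K=n$, since neither requires integer vectors.

**c)** In discrete time the vectors of $A_s$ have disjoint supports. Hence $\sum_f|a_f|^2\le n^2+2n$. Put $\mu_v=\prod_{f\ni v}|a_f|$. Lemma 4.4a) with $p_f=|a_f|^2/n$ and Lemma 4.4b) with $\Lambda=I$ give
$$\sum_v\mu_v\lesssim n^{n/2},\qquad\sum_v\frac1{\mu_v}\lesssim1.$$
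By the Cauchy–Schwarz inequality, $V^2$ is at most the product of these sums. Thus $2^m\lesssim n^{n/4}$.

**d)** The pattern is determined by a distribution of the inputs over $k$ slots. There are at most $2^{n+k}$ vectors $(b_\sigma)$ of slot sizes. Fix one, and let $\mathcal H\le\log k$ be the entropy of the distribution $(b_\sigma/n)$. At most $2^{n\mathcal H}$ patterns have these sizes.

Let $\Lambda$ have the entry $b_\sigma^{-1/2}$ for each input in slot $\sigma$. Every normal is supported in one slot, so $|\Lambda a_f|\le1$. Lemma 4.4b) gives
$$V\lesssim\prod_\sigma b_\sigma^{b_\sigma/2}=n^{n/2}\,2^{-n\mathcal H/2}.$$
These patterns therefore contribute $\lesssim n^{n/2}2^{n\mathcal H/2}\le(nk)^{n/2}$ labellings. Summing over the size vectors gives $2^m\lesssim(nk)^{n/2}$.

**e)** Put $L=\lceil\log n\rceil$. Given a delay vector, repeat the following step as long as possible: find $L$ unmarked inputs whose pulses arrive simultaneously in some example, mark them, and record them together with the example.

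Suppose $c$ inputs get marked. There are at most $n^cm^{c/L}\lesssim n^c$ possible records. A record fixes the differences of the delays within each of its $c/L$ groups. It thus confines the delay vector to an affine space of dimension $n-c+c/L$. By (4) it is compatible with $\lesssim n^{2(n-c)}$ patterns.

In each of these patterns, every vector of every $A_s$ contains fewer than $L$ unmarked inputs. Let $\Lambda$ have the entries $n^{-1/2}$ for marked inputs and $L^{-1/2}$ for the others. Then $|\Lambda a_f|^2\le2$, and Lemma 4.4b) gives $V\lesssim n^{c/2}$. Altogether
$$2^m\lesssim\sum_{c=0}^n n^c\cdot n^{2(n-c)}\cdot n^{c/2}\lesssim n^{2n}.$$
This completes the proof of Theorem 4.1. □

## 5 Conclusions

A single spiking neuron does not need programmable delays to reach VC-dimension of order $n\log n$. Suitable fixed delays suffice for binary inputs, and no delays are needed for analog inputs. In every row of our table the delays are worth between two and eight times as much as the weights. Training only the weights can therefore save no more than a constant factor in the worst-case number of examples for PAC-learning.

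In discrete time we have determined all leading terms. With unrestricted integer delays, programming the weights as well adds nothing to the leading term. In continuous time it does, for both binary and analog inputs. The bounds also separate $\mathcal S_n^{\rm bb}$ from $\mathcal S_n^{\rm ab}$: the ratio of their VC-dimensions is at least $13/9-o(1)$.

We have not determined the four entries of the table that concern rectangular pulses, continuous time and programmable weights. Moreover, Theorems 3.1 and 3.3 use very precise timing and weights with superpolynomial ratios, whereas the weights in Section 2 are positive and have polynomially bounded ratios. It remains open how much of the advantage of continuous time survives under such restrictions.
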